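# Phase Retrieval with One Blocked Sample: Convex Optimization Fails in the Middle Third

Claude

*Autonomous unpublished manuscript*

***Abstract*—Almost every signal can be recovered by semidefinite programming from two oversampled Fourier magnitude measurements, one unmasked and one with the first sample blocked. In this work, we ask what happens when a different sample is blocked. Every position other than the exact center determines almost every signal, but the convex relaxation turns out to have a sharp phase transition. For a long signal with i.i.d. Gaussian entries, real or complex, it succeeds with probability tending to one if the blocked sample is in the first or last third of the signal. It fails with probability tending to one if the blocked sample is in the *middle third*. In the outer thirds, recovery is stable, with at most polynomial amplification of noise. We locate the transition for every positive Lipschitz variance profile. We also show that it disappears in two or more dimensions, where any off-center pixel works for almost all images. The proofs relate the feasible set to the real zeros of a trigonometric polynomial.**

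***Index Terms*—phase retrieval, masks, semidefinite programming, phase transition, random trigonometric polynomials**

## I. Introduction

A diffraction experiment records the magnitude of a Fourier transform and loses its phase. In one dimension, the magnitude is typically shared by exponentially many signals. A standard remedy is to repeat the experiment behind a mask (see [1] for a survey). The earlier results relevant here are of two kinds.

*(i) Uniqueness*: Kim and Hayes [2] showed that a second measurement, taken after adding a known reference, leaves at most two solutions. Beinert and Plonka [3] showed that the Fourier magnitude and the modulus of one sample determine almost every signal, for any sample except the central one.

*(ii) Convex recovery*: The semidefinite relaxation known as PhaseLift [4] recovers any fixed signal from $O(\log n)$ random masks [5], improving on [6], [7]. Among deterministic designs, Jaganathan, Eldar and Hassibi [8] showed that two masks suffice for almost all signals: an open mask, and a mask blocking the first sample. Later designs use three masks that split the signal in two [9], or a strong impulse placed in front of the signal [10].

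The blocked sample in [8] acts as a point reference at the edge of the object, so the object and its twin image do not overlap. If it is moved inward, they do. By (i), this does not affect uniqueness, but the guarantees in (ii) no longer apply. How far inward can the blocked sample be moved before the relaxation fails?

In this work, we show that for Gaussian signals the answer is *one third* of the signal length. To our knowledge, this is the first sharp threshold proved for PhaseLift with deterministic masks. It is distinct from the transition observed numerically in [8], where a whole initial segment is blocked. That transition is not addressed here.

Section II sets up the convex program. Section III states the recovery, threshold and stability theorems. Section IV gives examples, and Section V concludes. The Appendix contains the proofs.

## II. Convex Formulation with One Blocked Sample

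Let $\mathbf x=(x[0],\dots,x[n-1])^T\in\mathbb C^n$, and let $m$ be the blocked index. The two masks are

$$\mathbf D_1=\mathbf I,\qquad \mathbf D_2=\mathbf I-\mathbf e_m\mathbf e_m^\star .$$

The $2n$-point Fourier magnitudes of $\mathbf D_l\mathbf x$ are equivalent to its autocorrelation. The data are therefore $\mathbf a=\mathcal A(\mathbf x\mathbf x^\star)$, where $\mathcal A(\mathbf X)$ lists the sums along the diagonals of $\mathbf D_1\mathbf X\mathbf D_1$ and $\mathbf D_2\mathbf X\mathbf D_2$. The relaxation used in [8] is

$$\begin{aligned}&\text{find}&&\mathbf X\\&\text{subject to}&&\mathcal A(\mathbf X)=\mathbf a,\quad \mathbf X\succcurlyeq0.\end{aligned}\tag{1}$$

We say that (1) *recovers* $\mathbf x$ if $\mathbf x\mathbf x^\star$ is its only feasible point. The data fix the trace, so minimizing the trace adds nothing.

Reversing the signal exchanges $m$ with $M=n-1-m$, so it suffices to study $m\le M$. For a vector $\mathbf w$ and a matrix $\mathbf X$, write

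$$\tilde w(\theta)=\sum_j w[j]e^{i(j-m)\theta},\qquad \tilde X(\theta)=\sum_{j,k}X_{j,k}e^{i(j-k)\theta}.$$

When $x[m]\ne0$, define

$$p=\tilde x/x[m]-1,\qquad q=\operatorname{Im}p. \tag{2}$$

Both have zero mean. The next statement is essentially known [2], [3], and is included for comparison.

**Theorem II.1.** *If $m<M$ and $x[m]x[n-1]\neq0$, then $\mathbf a$ determines $\mathbf x$ up to a global phase.*

*Proof:* The data give $|x[m]|$, $|p|^2$ and $|1+p|^2$, hence $\operatorname{Re}p$ and $q^2$. This leaves the candidates $p$ and $\bar p$. The latter contains the inadmissible frequency $-M<-m$. ■

## III. Mask Placement for Stable Recovery

We first give a criterion for individual signals, then determine the threshold for random signals, and finally treat noise and higher dimensions.

Suppose $q\not\equiv0$. Its real zeros in one period, counted with multiplicity, are even in number. Call them $\theta_1,\dots,\theta_{2\nu}$, and factor

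$$q=fJ,\qquad f(\theta)=\pm\prod_{j=1}^{2\nu}2\sin\frac{\theta-\theta_j}{2},\qquad J>0. \tag{3}$$

Here $f$ and $J$ are real trigonometric polynomials, of degrees $\nu$ and at most $M-\nu$. Let $s=m-\nu$. If $s\ge0$, define the Hermitian form

$$Q(g)=\int_0^{2\pi}f|g|^2\,d\theta\quad\text{on}\quad \mathcal G_s=\operatorname{span}_{\mathbb C}\{e^{-ik\theta}:0\le k\le s\}.$$

**Theorem III.1.** *Suppose $m\le M$, $x[m]\ne0$ and $q\not\equiv0$.*

*(i) If $s<0$, or if $s\geq 0$ and $Q$ is definite, then (1) recovers $\mathbf x$. In particular, it suffices that $q$ has more than $2m$ real zeros in a period.*

*(ii) If $Q$ has at least two positive and two negative eigenvalues, or if $\mathbf x$ is real and $s\ge1$, then (1) does not recover $\mathbf x$.*

These conditions do not involve $|x[m]|$, so they are unaffected by making the blocked sample brighter.

Let $v:[0,1]\to(0,\infty)$ be Lipschitz with $\int_0^1 v=1$. A *Gaussian signal with profile $v$* has independent centered Gaussian entries of variance $v_j=v(j/(n-1))$, either all real or all circularly symmetric complex. Define $\lambda(\alpha)>0$ by

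$$\lambda(\alpha)^2=\int_0^1(u-\alpha)^2v(u)\,du .$$

**Theorem III.2.** *Let $\mathbf x$ be a Gaussian signal with profile $v$, and let $m/n\to\alpha$ as $n\to\infty$. Then*

$$\mathbb P\{(1)\text{ recovers }\mathbf x\}\to\begin{cases}1&\text{if }\lambda(\alpha)>\min(\alpha,1-\alpha),\\0&\text{if }\lambda(\alpha)<\min(\alpha,1-\alpha).\end{cases}$$

*For i.i.d. entries, the limit is $1$ if $\alpha<1/3$ or $\alpha>2/3$, and $0$ if $1/3<\alpha<2/3$.*

In words, the distance from the blocked sample to the nearer end must be less than its root-mean-square distance to the energy of the signal. The i.i.d. case follows from symmetry and the identity $\lambda(\alpha)^2-\alpha^2=\frac13-\alpha$ for $v\equiv1$.

Now suppose the data are noisy, with $\|\mathbf a-\mathcal A(\mathbf x\mathbf x^\star)\|_\infty\le\epsilon$. As in [8], consider

$$\begin{aligned}&\text{minimize}&&\operatorname{trace}(\mathbf X)\\&\text{subject to}&&\|\mathcal A(\mathbf X)-\mathbf a\|_\infty\le\epsilon,\quad \mathbf X\succcurlyeq0.\end{aligned}\tag{4}$$

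**Theorem III.3.** *In the setting of Theorem III.2, suppose $\lambda(\alpha)>\min(\alpha,1-\alpha)$. There is a constant $C_0=C_0(v,\alpha)$ such that the following holds with probability tending to one. For every $\epsilon\geq0$ and every admissible noise vector, every feasible point $\hat{\mathbf X}$ of (4) obeys*

$$\|\hat{\mathbf X}-\mathbf x\mathbf x^\star\|_F\le n^{C_0}\epsilon .$$

Program (1) is defined in the same way for images, using multidimensional autocorrelations. In that setting only the center fails.

**Theorem III.4.** *Consider images in $\mathbb C^{n_1\times\cdots\times n_d}$, with $d\ge2$ and all $n_k\ge2$. Program (1) recovers almost all images if and only if the blocked pixel is not $\big(\frac{n_1-1}2,\dots,\frac{n_d-1}2\big)$.*

## IV. Examples

The following examples can be checked by hand.

First, take $n=6$, $m=2$ and $\mathbf x=(0,0,1,c,0,1)^T$ with $c$ real. Then $q=(c+1+2\cos2\theta)\sin\theta$. Hence $s=-1$ when $-3\le c\le1$, and $s=1$ otherwise. The data determine the signal for every $c$, but (1) recovers it exactly when $-3\le c\le1$. For $c=3$, a second feasible point is $\mathbf y\mathbf y^\star+\mathbf z\mathbf z^\star$, where

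$$\mathbf y=(0,2,1,1,0,1)^T,\qquad \mathbf z=\sqrt2\,(0,-1,0,0,0,1)^T.$$

Both points give the autocorrelations $(11,3,3,1,0,0)$ and $(10,0,3,0,0,0)$.

Second, take $n=4k$ and $m=2k-1$, with nonzero entries $x[m]=1$, $x[m+k]=7i$ and $x[m+2k]=-2i$. Then $q=(1+4\cos k\theta)(2-\cos k\theta)$, so $\nu=k$ and $s=k-1$. The form $Q$ is a positive multiple of $\int|g|^2$, and (1) recovers $\mathbf x$ although $q$ has only $m+1$ zeros. Thus counting zeros cannot by itself prove failure for complex signals. Most of the proof of Theorem III.2 is spent on this point.

Third, let $v$ be symmetric about $1/2$, with variance $\varsigma^2$ as a probability density. The transitions are then at $\frac14+\varsigma^2$ and $\frac34-\varsigma^2$, so the outer quarters work for every symmetric profile.

## V. Conclusion

We determined where a single blocked sample may be placed in convex phase retrieval. For i.i.d. Gaussian signals, the relaxation is exact and stable in the outer thirds. It fails in the middle third, even though every off-center position determines the signal. For images, every off-center position works. The width of the transition, and the diameter of the feasible set when recovery fails, remain open.

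## VI. Appendix

Throughout, $\mathcal T_m$ denotes the real trigonometric polynomials with zero mean and degree at most $m$.

### A. Proof of Theorem III.1

Scale so that $x[m]=1$. Given $\mathbf X\succcurlyeq0$, set

$$\mathbf P=\mathbf I-\mathbf x\mathbf e_m^\star,\quad \kappa=X_{m,m}-1,\quad \mathbf w=\mathbf P\mathbf X\mathbf e_m,\quad \mathbf B=\mathbf P\mathbf X\mathbf P^\star\succcurlyeq0 .$$

Then $w[m]=0$, the $m$th row and column of $\mathbf B$ vanish, and

$$\mathbf H:=\mathbf X-\mathbf x\mathbf x^\star=\kappa\,\mathbf x\mathbf x^\star+\mathbf x\mathbf w^\star+\mathbf w\mathbf x^\star+\mathbf B. \tag{5}$$

The Cauchy–Schwarz inequality gives $|\tilde w|^2\le(1+\kappa)\tilde B$. Let $\mathbf H_l=\mathbf D_l\mathbf H\mathbf D_l$. The entries of $\mathcal A(\mathbf H)$ are the coefficients of $\tilde H_1$ and $\tilde H_2$, and

$$\tilde H_1-\tilde H_2=\kappa(1+2\operatorname{Re}p)+2\operatorname{Re}\tilde w, \tag{6}$$

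$$\tilde H_2=\kappa|p|^2+2\operatorname{Re}(\bar p\,\tilde w)+\tilde B. \tag{7}$$

*Part (i).* Let $\mathbf X$ be feasible. The mean of (6) gives $\kappa=0$, and then $\tilde w=-ih$ with $h$ real. The frequencies of $h$ form a symmetric subset of $[-m,M]\setminus\{0\}$, so $h\in\mathcal T_m$. By (7),

$$h^2\le\tilde B=2hq. \tag{8}$$

If $h=0$, then $\mathbf w=0$. Also $\operatorname{trace}\mathbf B$, which is the mean of $\tilde B$, is zero. Hence $\mathbf H=0$.

If $h\ne0$, then $|h|\le2|q|$, so $h$ vanishes at each real zero of $q$ to at least the same order. Hence $s\ge0$, and $h/f$ is a nonnegative trigonometric polynomial of degree at most $s$. By the Fejér–Riesz theorem, $h=f|g|^2$ for some nonzero $g\in\mathcal G_s$. Then $Q(g)=\int h=0$, so $Q$ is not definite.

*Part (ii).* For small $g\in\mathcal G_s$, the polynomial $2J-|g|^2$ is positive and has degree at most $M-\nu$. Let $F_g$ be its outer Fejér–Riesz factor, with positive constant term. Thus $F_g$ has frequencies in $[0,M-\nu]$ and $|F_g|^2=2J-|g|^2$. It depends continuously on $g$, and $F_{-g}=F_g$. Therefore

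$$\Lambda(g)=\int_0^{2\pi} fF_g\,g\,d\theta$$

is continuous and odd. We claim that $Q(g)=\Lambda(g)=0$ for some small $g\ne0$.

Under the eigenvalue hypothesis, choose $Q$-orthogonal $g_1,\dots,g_4$ with $Q$-values $1,1,-1,-1$. Then $Q$ vanishes on the complex span of $g_1+g_3$ and $g_2+g_4$. On a small sphere in this span, $\Lambda$ is an odd map $S^3\to\mathbb R^2$. It has a zero by the Borsuk–Ulam theorem.

If instead $\mathbf x$ is real and $s\ge1$, then $q$ and $f$ are odd and $J$ is even. For $g$ in the real span of $1$ and $e^{-i\theta}$, the function $|g|^2$ is even. Hence $Q(g)=0$, the coefficients of $F_g$ are real, and $\Lambda(g)$ is purely imaginary. Being odd, $\Lambda$ vanishes somewhere on a small circle in this span. This proves the claim.

For this $g$, the polynomial $h=f|g|^2$ is a nonzero element of $\mathcal T_m$. The polynomial $fF_g\,g$ has zero mean and frequencies in $[-m,M]$. Hence there are $\mathbf y,\mathbf z\in\mathbb C^n$ with

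$$\tilde y=1+p-ih,\qquad \tilde z=fF_g\,g,\qquad y[m]=1,\qquad z[m]=0.$$

Since $|\tilde z|^2=2hq-h^2$, we have

$$|p-ih|^2+|\tilde z|^2=|p|^2,\qquad |1+p-ih|^2+|\tilde z|^2=|1+p|^2 .$$

So $\mathbf y\mathbf y^\star+\mathbf z\mathbf z^\star$ is feasible. Its $m$th column is $\mathbf y\ne\mathbf x$. ■

### B. Proof of Theorem III.2

By reversing the signal and the profile, along a subsequence if necessary, we may assume $m\le M$. Then $\alpha\le1/2$. Write $\lambda=\lambda(\alpha)$. The positive constants $c,C$ depend only on $v$ and $\alpha$, and $n$ is large.

From now on, we regard trigonometric polynomials as functions of $t=n\theta$. We write $\|t\|$ for the distance from $t$ to $2\pi n\mathbb Z$. Put

$$\sigma_k^2=v_{m+k}+v_{m-k}\quad(1\le k\le M),\qquad S=\sum_k\sigma_k^2,\qquad \xi=\sqrt{2/S}\,|x[m]|\,q,$$

where $v_j=0$ for $j<0$. Then $c\le\sigma_k\le C$ and $S/n\to1$. Conditioning on $x[m]$ shows that

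$$\xi(t)=\begin{cases}S^{-1/2}\sum_k\sigma_k\big(\zeta_k\cos\frac{kt}n+\zeta_k'\sin\frac{kt}n\big)&\text{(complex case)},\\[2pt](2/S)^{1/2}\sum_k\sigma_k\zeta'_k\sin\frac{kt}n&\text{(real case)},\end{cases}$$

with independent standard real Gaussians $\zeta_k,\zeta_k'$.

Let $r(t)=S^{-1}\sum_k\sigma_k^2\cos(kt/n)$. The covariance of $\xi$ is $r(t-u)$ in the complex case, and $r(t-u)-r(t+u)$ in the real case. For $0\le l\le4$, the sequence $\sigma_k^2(k/n)^l$ has bounded variation, uniformly in $n$. Summation by parts gives

$$|r^{(l)}(t)|\le \frac{C}{1+\|t\|}\qquad(0\le l\le4). \tag{9}$$

Moreover,

$$\lambda_n^2:=-r''(0)=S^{-1}\sum_jv_j(j-m)^2/n^2\to\lambda^2.$$

Set $\rho=\lambda_n/\pi$. We need the following zero count, which allows a nonzero mean. Much finer results are known for centered polynomials with equal variances [11].

**Lemma 1.** *Let $\phi$ be a deterministic real trigonometric polynomial with $|\phi'|,|\phi''|\le C$. Let $I$ be an interval of length $T\le\pi n$, contained in $[\sqrt n,\pi n-\sqrt n]$ in the real case. The number $N$ of zeros of $\eta=\xi+\phi$ in $I$ satisfies*

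$$\mathbb EN=\int_I\rho_\phi,\qquad \mathbb E|N-\mathbb EN|\le CT^{3/4},$$

*for an intensity $\rho_\phi$ with the following properties. In the complex case,*

$$|\rho_\phi-\rho|\le C\min(1,|\phi|+|\phi'|),\qquad \rho_\phi\le Ce^{-\phi^2/2}.$$

*In the real case, $\rho_0=\rho+O(n^{-1/2})$ on $I$.*

*Proof:* Let $\Psi(\mu,\Sigma)=\int|y|\varphi_{\mu,\Sigma}(0,y)\,dy$, where $\varphi_{\mu,\Sigma}$ is the bivariate Gaussian density. On the set $|\mu_2|\le C$, $c\mathbf I\preccurlyeq\Sigma\preccurlyeq C\mathbf I$, the function $\Psi$ is bounded and Lipschitz, uniformly in $\mu_1$.

The zeros are almost surely simple. By the Kac–Rice formula [12], $\rho_\phi(t)$ is $\Psi$ evaluated at the mean and covariance of $(\eta(t),\eta'(t))$. This covariance is $\operatorname{diag}(1,\lambda_n^2)$, up to $O(n^{-1/2})$ in the real case. The assertions about $\rho_\phi$ follow, as does the deviation bound for bounded $T$.

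For large $T$, divide $I$ into cells $[t_j,t_{j+1}]$ of equal length $\delta\asymp T^{-1/3}$. Let $Y_j$ be the indicator of $\eta(t_j)\eta(t_{j+1})<0$, and let $N'=\sum_jY_j\le N$. Then $N'$ counts the zeros of the piecewise linear interpolant of $\eta$. The value and slope of this interpolant differ from $(\eta,\eta')$ by $O(\delta)$ in $L^2(\mathbb P)$. Applying Kac–Rice on each cell gives

$$\mathbb E(N-N')\le C\delta T,\qquad \mathbb EY_j\le C\delta .$$

Each $Y_j$ is a function of the Gaussian vector $\big(\eta(t_j),(\eta(t_{j+1})-\eta(t_j))/\delta\big)$. These vectors are uniformly nondegenerate. By (9), their cross-covariances are at most $C/(1+\delta|j-k|)$. In the real case, this uses $\|t+u\|\ge|t-u|$ on $I$.

For two jointly Gaussian vectors, the correlation between square-integrable functions of them is at most the largest correlation between linear functions of them [13]. Hence

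$$\operatorname{Var}N'\le\sum_{j,k}\frac{C\delta}{1+\delta|j-k|}\le \frac{CT\log T}{\delta}.$$

Therefore $\mathbb E|N-\mathbb EN|\le C\delta T+C\sqrt{T\delta^{-1}\log T}\le CT^{3/4}$. ■

In the real case, Lemma 1 omits two arcs of angular length $2/\sqrt n$. We bound their zeros by the Erdős–Turán inequality [14]. It states that $\sum_{k=0}^Kc_kz^k$ has at most

$$\frac{\omega K}{2\pi}+16\Big(K\log\frac{\sum_k|c_k|}{\sqrt{|c_0c_K|}}\Big)^{1/2}$$

roots with argument in an arc of length $\omega$. For $e^{iM\theta}q$, the ratio inside the logarithm is at most $n^2$ with probability tending to one. The omitted arcs then contain $O(\sqrt{n\log n})$ zeros. In both cases, Lemma 1 with $\phi=0$ now gives

$$\nu/n\to\lambda,\qquad s/n\to\alpha-\lambda\qquad\text{in probability}. \tag{10}$$

By Theorem III.1, this proves recovery when $\lambda>\alpha$, and failure for real signals when $\lambda<\alpha$.

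It remains to treat complex signals with $\lambda<\alpha$. Let $\beta=(\alpha-\lambda)/2$. Let $\mathcal E$ be the set of nonzero real trigonometric polynomials whose factor $f$, defined as in (3), has this property: the form $\int f|g|^2$ is positive definite on some two-dimensional complex subspace of

$$\operatorname{span}\{e^{ikt/n}:|k|\le\beta n/2\}.$$

We will show that

$$\mathbb P\{\xi\in\mathcal E\}\to1. \tag{11}$$

This suffices. Indeed, $-\xi$ has the same law as $\xi$, and $s\ge\beta n$ with probability tending to one by (10). Multiplication by $e^{-i\lfloor\beta n/2\rfloor t/n}$ then moves the span above into $\mathcal G_s$. So $Q$ has at least two positive and two negative eigenvalues, and Theorem III.1(ii) applies.

To prove (11), we plant a long interval on which $\xi$ is positive, and concentrate $g$ there.

*Step 1: A planted interval is undetectable.* This step is the standard second-moment argument from Gaussian detection (see [15]).

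Fix an even nonnegative Schwartz function $\psi$ with integral $1$ and Fourier support in $[-\frac14,\frac14]$. For a large fixed $L$, let

$$\Phi(t)=\int_{-L}^L\psi\Big(\frac{t-u}{\sqrt L}\Big)du .$$

Constants $c,C$ remain independent of $L$. Dependence on $L$ is written $O_L$, and we take $n\ge n_0(L)$. We have $|\Phi'|,|\Phi''|\le C$, and

$$\Phi\ge\sqrt L/3\ \text{ on }[-L,L],\qquad |\Phi(t)|+|\Phi'(t)|\le \frac{CL^{3/2}}{(|t|-L)^{2}}\ \text{ for }|t|>L. \tag{12}$$

Let $\phi$ be the $2\pi n$-periodization of $\Phi$, minus its mean. By Poisson summation,

$$\phi(t)=\frac1{\pi n}\sum_{k=1}^M\hat\Phi(k/n)\cos\frac{kt}n .$$

On $[-\pi n,\pi n]$, the function $\phi-\Phi$ and its first two derivatives are $O_L(1/n)$.

Adding $\phi(\cdot-\tau)$ to $\xi$ shifts $(\zeta_k,\zeta_k')$ by $b_k(\cos\frac{k\tau}n,\sin\frac{k\tau}n)$, where

$$b_k=\frac{\sqrt S\,\hat\Phi(k/n)}{\pi n\sigma_k}=O_L(n^{-1/2}).$$

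Take $\tau$ uniform over a period and independent of $\xi$. The likelihood ratio of $\xi+\phi(\cdot-\tau)$ with respect to $\xi$ has second moment $\mathbb E e^{\Gamma(\tau)}$, where $\Gamma(\tau)=\sum_kb_k^2\cos(k\tau/n)$. Now $|\Gamma|=O_L(1)$, $\mathbb E\Gamma=0$ and $\mathbb E\Gamma^2=\frac12\sum_kb_k^4=O_L(1/n)$. The second moment is therefore $1+O_L(1/n)$, and the total variation distance between the two laws tends to zero.

The set $\mathcal E$ is translation invariant. So, with $\eta=\xi+\phi$,

$$\mathbb P\{\xi\in\mathcal E\}-\mathbb P\{\eta\in\mathcal E\}\to0\qquad\text{for each fixed }L. \tag{13}$$

*Step 2: The zeros outside the interval are regular.* By (12) and Lemma 1, the expected number of zeros of $\eta$ in $[-L,L]$ is at most $CLe^{-cL}$. Also $\mathbb P\{\eta(0)\le0\}\le e^{-cL}$.

Let $\Delta$ be the zero-counting measure of $\eta$ minus $\rho\,dt$, restricted to $L<|t|\le\pi n$. For $t\geq 0$, let $D(t)=\Delta([0,t])$ and $D(-t)=-\Delta([-t,0])$. For $L\le|t|\le\pi n$, Lemma 1 and (12) give

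$$\mathbb E|D(t)|\le C|t|^{3/4}+C\int_0^\infty\min(1,L^{3/2}u^{-2})\,du+O_L(|t|/n)\le C|t|^{3/4}.$$

Apply Markov's inequality at the distinct points $t_k=\min(k^{10},\pi n)$ that exceed $L$. Except with probability $C\sum t_k^{-0.15}\le CL^{-0.05}$, we have $|D(\pm t_k)|\le t_k^{0.9}$ at all of them.

The function $D(t)+\rho t$ is nondecreasing, $D$ vanishes on $[-L,L]$, and $t_{k+1}-t_k\le Ct_k^{0.9}$. Hence, with probability at least $1-CL^{-0.05}$,

$$\eta>0\ \text{ on }[-L,L],\qquad |D(t)|\le C|t|^{0.9}\ \text{ for }|t|\le\pi n. \tag{14}$$

*Step 3: Regular zeros control $f$.* Assume (14), and let $f$ be the factor of $\eta$. It is positive on $[-L,L]$. We claim that

$$f(t)\ge cf(0)\quad(|t|\le1),\qquad |f(t)|\le f(0)\,e^{C(1+|t|)^{0.92}}\quad(|t|\le\pi n). \tag{15}$$

Let $G(u)=\log|2\sin(u/2n)|$. It has zero mean, increases with $\|u\|$, and satisfies $|G'|\le1/\|u\|$ and $|G''|\le C/\|u\|^2$. By (3),

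$$\log\frac{|f(t)|}{f(0)}=\int[G(u-t)-G(u)]\,d\Delta(u)-\rho\int_{-L}^L[G(u-t)-G(u)]\,du. \tag{16}$$

The last integral is nonnegative, because the centered arc minimizes $\int G$ among arcs of length $2L$. It is bounded for $|t|\le1$, because its derivative is $G(L+t)-G(L-t)$.

Let $G_1=\max(G,G(1))$ and $E_t(u)=G_1(u-t)-G_1(u)$. We have $G\le G_1$, with equality on the support of $\Delta$, and the integral of $G_1-G$ over a period is at most $2$. So the first integral in (16) is at most $\int E_t\,d\Delta+2\rho$. For $|t|\le1$, it equals $\int E_t\,d\Delta$.

Put $T=1+|t|$ and integrate by parts:

$$\int E_t\,d\Delta=\big[E_tD\big]_{-\pi n}^{\pi n}-\int_{-\pi n}^{\pi n}E_t'D\,du .$$

There are three contributions.

- On $|u|\le2T$, we have $\int|E_t'|\le C\log(1+T)$ and $|D|\le CT^{0.9}$.
- On $|u|>2T$, we have $|E_t'(u)|\le CT/u^2$. This region contributes at most $CT\int_{2T}^\infty u^{-1.1}du\le CT^{0.9}$.
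- The boundary term is at most $C(T/n)n^{0.9}$ if $2T<\pi n$, and at most $Cn^{0.9}\log n$ otherwise.

Thus $|\int E_t\,d\Delta|\le CT^{0.9}\log(1+T)$, which proves (15).

*Step 4: Two positive directions.* We use the classical window of Ingham [16],

$$W(t)=\prod_{j\ge1}\frac{\sin \omega_jt}{\omega_jt},\qquad \omega_j=\omega_1j^{-20/19},\qquad\sum_j\omega_j=\beta/2 .$$

Its Fourier support lies in $[-\beta/2,\beta/2]$, and $W(0)=1$. Counting the factors with $\omega_j|t|\ge e$ gives $|W(t)|\le Ce^{-c|t|^{0.95}}$.

For a unit vector $(z_0,z_1)\in\mathbb C^2$, let $g$ be the $2\pi n$-periodization of $(z_0+z_1t)W(t)$. Its frequencies satisfy $|k|\le\beta n/2$. Uniformly in $(z_0,z_1)$, we have $\int_{-1}^1|g|^2\ge c$, and $|g(t)|\le Ce^{-c|t|^{0.95}}$ on $[-\pi n,\pi n]$. Since $f>0$ on $[-L,L]$, (15) gives

$$\frac1{f(0)}\int_{-\pi n}^{\pi n}f|g|^2\,dt\ge c-C\int_L^\infty e^{C(1+t)^{0.92}-ct^{0.95}}dt .$$

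The right side is positive for large $L$. Since $g$ depends linearly on $(z_0,z_1)$, (14) implies $\eta\in\mathcal E$. By (13),

$$\liminf_{n\to\infty}\mathbb P\{\xi\in\mathcal E\}\ge1-CL^{-0.05}.$$

Letting $L\to\infty$ proves (11). ■

### C. Proof of Theorem III.3

We keep the notation above, so $\alpha<\lambda$. The main step is to show that, with probability tending to one,

$$\max_t\,[-h(t)\xi(t)]\ge n^{-C}\|h\|_\infty\qquad\text{for all }h\in\mathcal T_m. \tag{17}$$

The proof combines Gaussian concentration for sign changes (compare [17]) with the classical use of Jensen's formula in sampling theory. Fix $\alpha<\alpha_1<\alpha_2<\alpha_3<\lambda$.

*Step 1: Sign changes occur everywhere.* Let $\delta=2\pi/K$ for a large integer $K$. Consider the cells $[j\delta,(j+1)\delta-\delta^2]$, of which there are $Kn$ per period. Call a cell *good* if $\xi\ge\gamma$ at one endpoint and $\xi\le-\gamma$ at the other.

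Let $\chi$ equal $0$ below $\gamma$, equal $1$ above $2\gamma$, and be linear in between. If $y,y'$ are the values of $\xi$ at the endpoints of cell $j$, put

$$Z_j=\chi(y)\chi(-y')+\chi(-y)\chi(y').$$

Then $Z_j$ is at most the indicator that cell $j$ is good. In the complex case,

$$\mathbb EZ_j\ge\frac1\pi\arccos r(\delta-\delta^2)-C\gamma\ge\frac{\lambda_n\delta}\pi-C\delta^2-C\gamma .$$

Fix $\delta$, and then $\gamma>0$, so small that $\mathbb EZ_j\ge\alpha_3\delta/\pi$ with a fixed margin. By (9), the same inequality holds in the real case, except for a bounded number of cells near each multiple of $\pi n$.

Discrete Parseval gives $\sum_{j=0}^{Kn-1}\xi(j\delta+u)^2\le C\|(\zeta,\zeta')\|_2^2$ for every $u$. Since $\xi$ is linear in $(\zeta,\zeta')$, a sum of $\ell\le Kn$ consecutive $Z_j$ is a $C\sqrt\ell$-Lipschitz function of $(\zeta,\zeta')$. By Gaussian concentration, for large $\ell$ it is below $\alpha_2\delta\ell/\pi$ with probability at most $e^{-c\ell}$.

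Take $\ell=\lceil C\log n\rceil$ with $C$ large. By a union bound, with probability tending to one, every $\ell$ consecutive cells include at least $\alpha_2\delta\ell/\pi$ good ones. Assume this event.

*Step 2: Proof of (17).* Let $\|h\|_\infty=|h(t_0)|=1$, and suppose $h\xi\ge-\tau$ everywhere, with $\tau\ge0$. In each good cell, the intermediate value theorem gives a point where $|h|\le\tau/\gamma$. Select one such point per good cell.

The selected points are $\delta^2$-separated. With $b=2\ell\delta$, at least $(2\alpha_2/\pi)(y-b)$ of them lie within distance $y$ of $t_0$. Take $R$ to be a sufficiently large constant multiple of $b$, so that

$$\int_b^R\frac{2\alpha_2}{\pi}\,\frac{y-b}{y}\,dy>\frac{2\alpha_1R}\pi+\log4. \tag{18}$$

Let $\Pi$ be the algebraic Lagrange polynomial interpolating $h$ at the $k$ selected points within distance $R$ of $t_0$. On the complex disc $|z-t_0|\le R$,

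$$|\Pi(z)|\le\frac\tau\gamma\sum_{j=1}^k\frac{(2R/\delta^2)^{k-1}}{(j-1)!\,(k-j)!}\le\frac\tau\gamma\,e^{4R/\delta^2}.$$

Suppose this bound is at most $1/2$. Then $|(h-\Pi)(t_0)|\ge1/2$. Since $|h(z)|\le e^{(m/n)|\operatorname{Im}z|}$, we also have $|h-\Pi|\le2e^{\alpha_1|\operatorname{Im}z|}$ on the disc. The function $h-\Pi$ vanishes at the $k$ selected points. Jensen's formula therefore bounds the left side of (18) by its right side, a contradiction.

Hence $\tau>\frac\gamma2e^{-4R/\delta^2}\ge n^{-C}$, which proves (17).

*Step 3: Stability.* With probability tending to one, $|x[m]|\ge1/n$ and $\|\mathbf x\|_1\le n^2$. Scaling to $x[m]=1$ then costs only powers of $n$, as does passing between $q$ and $\xi$. Call a number or function *small* if its modulus is everywhere at most $n^C\epsilon$.

Decompose $\hat{\mathbf X}$ as in (5). Since $\|\mathcal A(\mathbf H)\|_\infty\le2\epsilon$, both $\tilde H_1$ and $\tilde H_2$ are small. The mean of (6) shows that $\kappa$ is small, and then so is $\operatorname{Re}\tilde w$.

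Choose $h\in\mathcal T_m$ so that $-ih$ and $\tilde w$ have the same coefficients at negative frequencies. Then $\tilde w+ih$ has only positive frequencies and has real part $\operatorname{Re}\tilde w$, so it is small. By (7), $\tilde B-2hq$ is small.

Since $\tilde B\ge0$, (17) shows that $h$ is small. Hence $\tilde w$ and $\tilde B$ are small, and so are $\|\mathbf w\|_2$ and $\|\mathbf B\|_F\le\operatorname{trace}\mathbf B$. The theorem follows from (5). ■

### D. Proof of Theorem III.4

If the blocked pixel $m$ is the center, the image $\overline{x[2m-j]}$ has the same data as $\mathbf x$. For almost all $\mathbf x$, it is not a multiple of $\mathbf x$.

Otherwise, we use the fact that an irreducible multivariate polynomial is determined by its zero crossings, an idea used for signal reconstruction in [18]. Let $\Omega$ be the pixel grid translated by $-m$. The derivation of (8) is unchanged. It gives a real $h$ with frequencies in $\Omega\cap(-\Omega)$ and $h^2\le2hq$. It suffices to show that $h=0$.

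For fixed $x[m]\neq0$, the map from the other pixels to $q$ is real-linear. Its range consists of all real trigonometric polynomials with frequencies in $\Omega'=(\Omega\cup-\Omega)\setminus\{0\}$.

The set $\Omega'$ is not contained in a line, and monomials do not vanish on $(\mathbb C\setminus\{0\})^d$. Bertini's theorems [19] therefore apply. Outside a proper algebraic subset of $\mathbb C^{\Omega'}$, a Laurent polynomial with exponents in $\Omega'$ has an irreducible zero set in $(\mathbb C\setminus\{0\})^d$, on which its differential does not vanish. The real trigonometric polynomials are a real form of $\mathbb C^{\Omega'}$, so they meet the exceptional subset in a null set. Thus, for almost all $\mathbf x$, the polynomial $q$ has these properties, and all its coefficients in $\Omega'$ are nonzero.

Since $q$ has zero mean, it has a real zero. Near that point, its real zeros form a real-analytic hypersurface, on which $h$ vanishes. By analytic continuation, $h$ vanishes on an open part of the complex zero set of $q$. By irreducibility, it vanishes on all of that set. So $q$ divides $h$ as a Laurent polynomial.

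Choose a coordinate $k$ with $m_k\ne n_k-1-m_k$. In this coordinate, the exponents of $q$ span a width of $2\max(m_k,n_k-1-m_k)$. Those of $h$ span at most $2\min(m_k,n_k-1-m_k)$. Widths add under multiplication of nonzero Laurent polynomials, so $h=0$. ■
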